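# Derandomized rounding of minimax integer programs in sublogarithmic parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon and Srinivasan showed that randomized rounding can be derandomized in $NC$, with a $(1+o(1))$ loss in the Chernoff bound, when all constraints have logarithmic mean. We solve their problem without this loss in $O(\log\log N)$ time, on a deterministic CRCW PRAM with polynomially many processors. Here $N$ is the size of the instance, and input numbers have polylogarithmically many bits. To our knowledge, the best earlier time bound for rounding of Chernoff quality was $O(\log^2 N)$. For arbitrary means, we round a given fractional solution of a minimax integer program in $O(\log N/\log\log N)$ time, with additive error $(1+o(1))$ times the Chernoff deviation. We show that this second time bound is optimal, even for programs with two inequality constraints. On an EREW PRAM, both algorithms take $O(\log N\log\log N)$ time.

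**Keywords.** Derandomization, integer programming, parallel algorithms, randomized rounding, approximate counting, small-bias spaces, lower bounds.

## 1 Introduction

Randomized rounding (Raghavan & Thompson [26]) turns a fractional solution of an integer program into an integral one by independent random choices, all made at once. Its derandomization by Raghavan [25] makes the choices one after another. We study how many parallel steps a deterministic algorithm needs to get the same guarantee.

Write $[k]=\{1,\ldots,k\}$.

**Definition 1** *A minimax integer program (MIP) has variables $x_{j,v}\in\{0,1\}$ for $j\in[n]$ and $v\in[n_j]$, subject to $\sum_v x_{j,v}=1$ for each $j$. The aim is to minimize the largest entry of $Ax$, where $A$ is a given matrix with $m$ rows and entries in $[0,1]$. A fractional solution allows $x_{j,v}\in[0,1]$.*

Choosing one path for each pair of terminals so as to minimize congestion is a typical example. Given a fractional solution of value at most $W$, randomized rounding yields, with probability at least $1/2$, an integral solution of value at most
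$$W+W\,D(W,1/(2m)),\tag{1}$$
where $D$ is the relative Chernoff deviation defined in Section 2.

Let $N$ bound the dimensions of the instance. The $NC$ algorithms of Berger & Rompel [4] and Motwani, Naor & Naor [22], later made faster by Chari, Rohatgi & Srinivasan [7], have a larger error than (1). Alon & Srinivasan [3] came within a factor $1+o(1)$ of (1) for $W=O(\log m)$. This follows from their main theorem, that the *$O(\log n)$th moment estimator problem* is in $NC$.

Mahajan, Ramos & Subrahmanyam [21] and Sivakumar [28] obtained Chernoff-type guarantees in $NC$ for arbitrary means, by fooling finite automata. Harris [14] implemented this approach in $\tilde O(\log^2N)$ time, and Chae et al. [6, Lemma 2.17] give $O(\log^2N)$ time on a CREW PRAM for weighted discrepancy. Ghaffari & Grunau [8] achieve nearly linear work in polylogarithmic time; see also Giliberti & Harris [9]. We know of no sublogarithmic time bound for rounding of this quality, even with concurrent writes.

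We prove the following for a CRCW PRAM with polynomially many processors, assuming that input numbers have polylogarithmically many bits.

- The $O(\log n)$th moment estimator problem can be solved in $O(\log\log N)$ time, and without the factor $1+o(1)$. Hence a given fractional solution with $W=O(\log N)$ can be rounded to value (1) in this time (Theorem 1, Corollaries 1 and 2).
- For $W\ge\log N$, we reach (1), with its second term multiplied by $1+o(1)$, in time $O(\min\{\log W,\ \log N/\log\log N\})$. This is still $O(\log\log N)$ for polylogarithmic $W$. The underlying theorem bounds the deviation of every row from both sides (Theorem 2, Corollary 3).
- For $W\le N/4$, even additive error $W^{0.9}$ requires time $\Omega(\log W/\log\log N)$ (Theorem 3, Corollary 4). So the worst-case time for general MIP rounding is $\Theta(\log N/\log\log N)$.

The algorithms take $O(\log N\log\log N)$ time on an EREW PRAM, so they improve on $O(\log^2N)$ without concurrent access as well. All our results concern the rounding step. We do not speed up the solution of the linear program, for which see Luby & Nisan [20], and we make no attempt to save processors.

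We build on several earlier ideas. The symmetric-polynomial estimator is due to Schmidt, Siegel & Srinivasan [27], and its use with small-bias spaces to [3]. Passing from scale $Q$ to scale $\sqrt Q$ while increasing the independence comes from the pseudorandom constructions of Celis, Reingold, Segev & Wieder [5], Kane, Meka & Nelson [18], and Gopalan, Kane & Meka [13]. The hashing step of Section 5 is closest to [13]. Giliberti & Parsaeian [10] use a related subsampling scheme in massively parallel computation. Merging small sample spaces along a tree follows [21], and Goodrich & Ramos [12] used approximate counting for derandomization on the CRCW PRAM.

Our contribution is to arrange the stages so that two requirements are met together. The stages preserve the constant in the Chernoff bound, in Theorem 1 even for rows of very small mean. Also, for polylogarithmic means, a good choice for each stage can be recognized in constant time, although exact summation is impossible in that time.

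## 2 Preliminaries

**Notation.** We put $\lambda=\log N$, with logarithms to base 2, and assume that $N$ is large. A number is *short* if it is written in fixed-point binary with $\lambda^{O(1)}$ bits. All input numbers are short. *Time* refers to a deterministic CRCW PRAM with $O(\lambda)$-bit words and $N^{O(1)}$ processors and memory cells. For a random variable, $\|X\|_r=(E|X|^r)^{1/r}$.

Fix any constant $a\ge1$ and put $\epsilon=\lambda^{-a}$. Let $\eta$ be the largest power of two that is at most $\epsilon/\lambda^4$, and let $Q_0=\eta^{-20}\ge\lambda^{100}$. Hidden constants may depend on $a$.

Let $G(\mu,\delta)=(e^\delta/(1+\delta)^{1+\delta})^\mu$, and define $D(\mu,x)>0$ by $G(\mu,D(\mu,x))=x$. Let $S_k$ be the $k$th elementary symmetric polynomial, and let $(d)_k=d(d-1)\cdots(d-k+1)$. For $z\ge0$ we have $k!\,S_k(z)\le(\sum_j z_j)^k$.

**Lemma 1 ([27])** *Let $0<u<d$ and $K=\lceil d-u\rceil$.*

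*(a) If $z\in[0,1]^n$, $\sum_j z_j\ge d$ and $k\le K$, then $k!\,S_k(z)\ge(d)_k$.*

*(b) $u^K/(d)_K\le G(u,d/u-1)$.*

PROOF. Part (a) follows by induction from $(t+1)S_{t+1}(z)\ge(\sum_j z_j-t)S_t(z)$. For (b),
$$\sum_{t=0}^{K-1}\ln\frac{d-t}{u}\ \ge\ \int_0^{d-u}\ln\frac{d-x}{u}\,dx\ =\ -\ln G(u,d/u-1).\qquad\square$$

**Fact 1** *The following can be computed in $O(1)$ time.*

*(a) Sums, products and quotients of $\lambda^{O(1)}$ short numbers, to $\lambda^{O(1)}$ bits. By power series, the same holds for $\ln x$, and for $e^x$ when $|x|\le\lambda^{O(1)}$.*

*(b) The minimum of $N^{O(1)}$ short numbers, and its position.*

*(c) The number of ones among $N^{O(1)}$ bits, within a factor $1\pm\lambda^{-c}$, for any fixed $c$.*

Part (c) is Ajtai's theorem [1], since first-order definable operations take constant time (Immerman [17]). In particular, $\lambda^{O(1)}$ bits can be counted exactly. Part (a) follows because iterated addition, iterated multiplication and division have uniform constant-depth threshold circuits [16]. For (b), compare all pairs.

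We also use polynomial-size pairwise independent families of maps between $O(\lambda)$-bit strings. Affine Toeplitz maps over $GF(2)$ form such a family and can be evaluated in $O(1)$ time.

**Lemma 2** *Let $N^{-O(1)}\le\rho\le1/2$. The sum of $t\le N^{O(1)}$ non-negative short numbers can be found within a factor $1\pm\rho$ in time*
$$O\big(1+\log(\min\{t,1/\rho\})/\log\lambda\big).$$

PROOF. A tree of arity $\lceil\lambda\rceil$ gives the exact sum in time $O(1+\log t/\log\lambda)$. For the other bound we treat each bit position separately, so it suffices to estimate the number $K\ge1$ of ones in a string.

Put $\gamma=\rho/40$. Using Fact 1(c), find a power of two $R\in[K/\gamma,4K/\gamma]$, and let $B=\min\{R,\lceil\gamma^{-3}\rceil\}$. For each map $h$ from positions to $[R]$ in a pairwise independent family, mark the cells of $[B]$ that receive a one. Count the marked cells exactly, and call the result $Z$.

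The number $Y$ of ones mapped into $[B]$ has mean $\nu=KB/R$. If $B=R$, then $Y=\nu$. Otherwise $\nu\ge\gamma^{-2}/4$, so $E|Y-\nu|\le\sqrt\nu\le2\gamma\nu$. Also, $Y-Z$ is non-negative and at most the number of pairs colliding in $[B]$, whose mean is at most $\gamma\nu$. So for at least $9/10$ of the maps, $ZR/B$ is within $30\gamma K$ of $K$.

Order these estimates, breaking ties by index. Use Fact 1(c) to pick one whose relative rank is between $1/5$ and $4/5$. It lies between two accurate estimates. □

**Lemma 3** *For $k=O(\lambda)$, $n\le N$ and non-negative short $z_1,\ldots,z_n$, the value $S_k(z)$ can be found within a factor $1\pm\lambda^{-c}$ in $O(1)$ time, for any fixed $c\ge1$.*

PROOF. Put $\gamma=\lambda^{-c-2}$. Changing each argument by a factor $1\pm\gamma$ changes $S_k$ by a factor $1\pm O(k\gamma)$. So we may truncate the arguments to $O(\log\lambda)$ significant bits, which leaves $\lambda^{O(1)}$ possible values $v$. If $v$ occurs $n_v$ times, then $S_k$ is the coefficient of $x^k$ in
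$$\prod_v\sum_{r\le k}\binom{n_v}{r}v^rx^r .$$

Estimate $n_v$ within a factor $1\pm\gamma$ and round to the nearest integer $n'_v$. If $n_v<1/(2\gamma)$, then $n'_v=n_v$. Otherwise $n_v\ge2k$, and $(n'_v-t)/(n_v-t)=1\pm4\gamma$ for $0\le t<k$. Hence using $n'_v$ changes the coefficient by a factor $1\pm O(k\gamma)$. To extract it, scale to integers, substitute a sufficiently large $x=2^{\lambda^{O(1)}}$, and apply Fact 1(a). □

We next recall small-bias spaces. For every constant $\alpha$ and every length $N^{O(1)}$, there is a list $\mathcal S$ of $N^{O(1)}$ bit strings in which any $w$ positions show any given pattern with frequency $2^{-w}\pm N^{-\alpha}$. In the second construction of Alon, Goldreich, Håstad & Peralta [2], bit $t$ of string $x$ records whether $x+t$ is a square modulo a prime $p=N^{O(1)}$. Parallel trial division finds $p$, and squaring all residues gives the table of squares. So $\mathcal S$ is built in $O(1)$ time.

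We call the members of $\mathcal S$ *seeds*, and always take $\alpha$ large enough. The subscript $\mathcal S$ refers to a random seed. Expectations and norms without it refer to independent bits. If $X$ is a sum of non-negative functions, each depending on $O(\lambda)$ bits, then
$$E_{\mathcal S}X\le(1+\eta)\,EX.\tag{2}$$

For independent, centered random vectors $\xi_t$ in a Euclidean space and $r\ge2$, an inequality of Pinelis [24, Theorem 4.1] gives
$$\Big\|\sum_t\xi_t\Big\|_r\le O(r)\Big(\big(\sum_tE|\xi_t|^2\big)^{1/2}+\big\|\max_t|\xi_t|\big\|_r\Big),\tag{3}$$
with a constant that does not depend on the dimension. We transfer such bounds to $\mathcal S$ as in [5, 13].

**Lemma 4** *Let $Q_0\le Q\le N^2$. Let $P$ be a sum of functions, each depending on $O(\log Q)$ bits, whose sup-norms add up to at most $Q^{O(1)}$. If $\|P\|_r=O(r^3Q^{-1/8})$ for all $r\ge2$, then $\Pr_{\mathcal S}(|P|>\eta)\le N^{-30}$.*

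PROOF. Let $r$ be the least even integer with $Q^r\ge N^{1000}$. Then $Q^r=N^{O(1)}$ and $r=o(\lambda)$, so $\|P\|_r\le Q^{-0.095}$. Expanding $P^r$ gives
$$E_{\mathcal S}P^r\le EP^r+N^{-\alpha}Q^{O(r)}\le2Q^{-0.095r}.$$
Since $\eta\ge Q^{-0.05}$, Markov's inequality bounds the probability by $2Q^{-0.045r}\le N^{-30}$. □

## 3 LP relaxations and randomized rounding

A *rounding instance* has independent variables $y_1,\ldots,y_n$. Each is uniform on an explicit list, with repetitions allowed, whose length is a power of two. We are also given tables $f_{ij}$ with values in $[0,1]$, which define the rows
$$C_i=\sum_{j=1}^nf_{ij}(y_j),\qquad c_i=EC_i,\qquad i\in[m].$$
The number $N$ bounds $m$, $n$ and the list lengths.

To get such an instance from a fractional solution $x^*$ of an MIP, one would normally take prefix sums of $x^*$. Exact prefix sums are too slow here, so we use approximate ones, in the spirit of Goldberg & Zwick [11].

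**Lemma 5** *Let $x^*$ be a fractional solution of an MIP with at most $N$ columns, and let $N^{-2}\le\rho\le1/2$. In time $O(1+\log(1/\rho)/\log\lambda)$ we can build, for each $j$, a list in which every $v$ has frequency at most $(1+\rho)x^*_{j,v}$. Its length is a power of two, at most $2N^7$.*

PROOF. Set entries below $N^{-4}$ to zero; this removes mass at most $N^{-3}$. Put the options $v$ at the leaves of a balanced binary tree, and estimate the mass below every node within a factor $1\pm\rho/(20\lambda)$.

Give the root the interval $[0,1)$, and split each interval between the two children in the ratio of their estimates. Every leaf finds its own interval in $O(1)$ time, from the $O(\lambda)$ estimates on and next to its path. The length of that interval is at most $(1+\rho/2)x^*_{j,v}$.

Take a power of two $J\in[N^7,2N^7]$, and let entry $t$ of the list be the leaf whose interval contains $(t-1)/J$. This adds at most $N^{-7}$ to the frequency of a retained option, and the other options do not occur. □

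Letting $f_{ij}(v)$ be the entry of $A$ in row $i$ and column $(j,v)$, we get a rounding instance with $c_i\le(1+\rho)(Ax^*)_i$. Replacing $N$ by $2N^7$ does not affect our bounds.

Both algorithms below begin by repeating the lists until they have a common length $Q=2^b$, where $b$ is the least power of two with $b\ge\lambda$. Thus $N\le Q\le N^2$. They then replace $Q$ by $\sqrt Q$ for as long as $Q\ge Q_0$, which takes $O(\log\lambda)$ stages.

## 4 Approximating minimax integer programs with logarithmic means

**The estimator problem with general thresholds.** We are given a rounding instance and numbers $0<u_i<d_i$ such that $c_i\le u_i=O(\log N)$ and
$$\sum_{i=1}^mG(u_i,d_i/u_i-1)\le1-\epsilon.$$
We must set the variables so that $C_i<d_i$ for every $i$.

*The estimator.* Let $k_i$ be the least $k\ge1$ such that $k=\lceil d_i-u_i\rceil$ or $u_i^k/(d_i)_k\le N^{-2}$. Put $p_i=u_i^{k_i}/(d_i)_{k_i}$. By Lemma 1(b),
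$$\sum_ip_i\le1-\epsilon+1/N\le1-\epsilon/2.$$
If $k_i\ge2$, its minimality and the inequality $d_i>u_i+k_i-1$ give
$$N^{-2}<\frac{u_i^{k_i-1}}{(d_i)_{k_i-1}}\le\prod_{t=1}^{k_i-1}\frac{u_i}{u_i+t}.$$
Every factor is at most $u_i$, and those with $t\ge u_i$ are at most $1/2$. Hence
$$k_i=O(\lambda),\qquad\text{and}\qquad u_i\ge N^{-4/k_i}\ \text{ if }k_i\ge2.\tag{4}$$
In particular, the $k_i$ can be found in $O(1)$ time.

The algorithm repeatedly shortens the lists. Let $\mu_{ij}$ be the average of $f_{ij}$ over the current list of $y_j$, and put
$$M_i=\sum_j\mu_{ij},\qquad\psi_i=\frac{k_i!\,S_{k_i}(\mu_{i1},\ldots,\mu_{in})}{(d_i)_{k_i}}\le(M_i/u_i)^{k_i}p_i.\tag{5}$$
By Lemma 1(a), we are done if we reach lists of length one with $\sum_i\psi_i<1$.

*The stages.* While $Q\ge Q_0$, we perform *sampling stages*. Each list is replaced by $\sqrt Q$ samples from it, with each sample specified by its own $\log Q$ bits of the seed. In such a stage, row $i$ is *low* if $k_i\log Q\le16\lambda$, and *high* otherwise.

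Once $Q<Q_0$, we perform *halving stages* as in [3]. One seed bit per list selects the half that is kept. In these stages all rows count as low.

There are $O(\log\lambda)$ stages in total, and a low row stays low. Primes will denote values after the current stage.

Let $\Psi$ be the sum of $\psi_i$ over the rows that are low in this stage. With independent bits, the $\mu'_{ij}$ are independent over $j$ and have means $\mu_{ij}$. Since $S_k$ is multilinear, $E\Psi'=\Psi$. Moreover, $\psi'_i$ expands into non-negative terms. Each depends on at most $k_i\log Q\le16\lambda$ bits in a sampling stage, and on at most $k_i=O(\lambda)$ bits in a halving stage. By (2),
$$E_{\mathcal S}\Psi'\le(1+\eta)\Psi.\tag{6}$$

For a high row the degree is too large for this argument. However, such a row has $k_i\ge2$, so (4) gives $u_i\ge Q^{-1/4}$. This is enough to make its mean concentrate.

Suppose that $M_i\le2u_i$. Then $P=(M'_i-M_i)/u_i$ is a sum of centered terms, one per sample. Each has absolute value at most $1/(u_i\sqrt Q)\le Q^{-1/4}$, and their variances add up to at most $M_i/(u_i^2\sqrt Q)\le2Q^{-1/4}$. Their sup-norms add up to at most $2Q$, because $f_{ij}\le Q\mu_{ij}$ on the current list. By (3) and Lemma 4,
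$$\Pr_{\mathcal S}\,(M'_i>M_i+\eta u_i)\le N^{-30}.\tag{7}$$

*The invariant.* Let $\Gamma=(1+\eta)^{6\max_ik_i}$. Let $I_s$ be the set of rows that are low in stage $s$, with $I_0=\emptyset$. After $s$ stages we maintain
$$M_i\le(1+\eta)^{6s}u_i\quad(i\notin I_s),\qquad\qquad\sum_{i\in I_s}\psi_i\le\Gamma^s\sum_{i\in I_s}p_i.\tag{8}$$
This holds for $s=0$. Assume it for $s$. Applying (5) to the newly low rows shows that $\Psi\le\Gamma^s\sum_{i\in I_{s+1}}p_i$ at the start of stage $s+1$.

The high rows have $M_i\le2u_i$. By (7), all but an $N^{-29}$ fraction of the seeds give $M'_i\le(1+\eta)^{6s+1}u_i$ for every high row. By (6), and since $\Psi'\ge0$, one of these seeds also gives $\Psi'\le(1+\eta)^2\Psi$.

For all seeds in parallel, compute the $M'_i$, $\Psi'$ and $\Psi$ within a factor $1+\eta$ in either direction. This takes $O(1)$ time by Lemmas 2 and 3. Accept a seed if the computed values satisfy
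$$M'_i\le(1+\eta)^{6s+2}u_i\ \text{ for all high rows},\qquad\Psi'\le(1+\eta)^4\Psi.$$
The seed just described is accepted. Every accepted seed has true values $M'_i\le(1+\eta)^{6s+3}u_i$ and $\Psi'\le(1+\eta)^6\Psi$. Taking the first accepted seed therefore gives (8) for $s+1$.

At the end all rows are low, and $\Gamma^s=1+O(\eta\lambda\log\lambda)\le1+\epsilon/2$. Hence $\sum_i\psi_i<1$, and we have proved the following.

**Theorem 1** *For $\epsilon=(\log N)^{-a}$ with any fixed $a\ge1$, the estimator problem with general thresholds can be solved in $O(\log\log N)$ time.*

In the $O(\log n)$th moment estimator problem of [3], each $f_{ij}$ is a multiple of an indicator function and $N=(m+n)^{O(1)}$. It asks for the following bound, up to a factor $1+o(1)$.

**Corollary 1** *Given a rounding instance with $0<c_i=O(\log N)$ for all $i$, we can find in $O(\log\log N)$ time a setting with $C_i\le c_i(1+D(c_i,1/(2m)))$ for all $i$.*

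PROOF. Compute $u_i\in[c_i,(1+\eta)c_i]$, and write $d_i^0=c_i(1+D(c_i,1/(2m)))$. Then $d_i^0=O(\lambda)$, $d_i^0/c_i=1+\Omega(\lambda^{-1/2})$, and
$$d_i^0\ln(d_i^0/c_i)=d_i^0-c_i+\ln(2m)=O(\lambda).$$
Now $\ln G(u,d/u-1)=d-u-d\ln(d/u)$. So changing $(u,d)$ from $(c_i,d_i^0)$ by factors $1\pm O(\eta)$ changes $\ln G$ by $O(\eta\lambda)=o(1)$.

Search the grid $u_i(1+\eta)^t$, $1\le t\le\lambda^{O(1)}$, in parallel. Let $d_i$ be the least point at which $G$, computed within $0.01/m$, is at most $0.6/m$. The last grid point below $d_i^0$ qualifies, so $d_i\le d_i^0$. The values of $G$ add up to at most $0.61$, and Theorem 1 applies. □

Apply Lemma 5 with $\rho=\eta$, and repeat this proof with $W$ in place of $c_i$ and $u_i=(1+\eta)W$. This gives

**Corollary 2** *Given an MIP with at most $N$ rows and columns, a number $0<W=O(\log N)$ and a fractional solution of value at most $W$, an integral solution of value at most $W(1+D(W,1/(2m)))$ can be found in $O(\log\log N)$ time.*

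## 5 Rounding with arbitrary means

**The two-sided rounding problem.** We are given a rounding instance and numbers $u_i$ and $U$ with $\max\{c_i,1\}\le u_i\le U\le N$. We must set the variables so that, for every $i$,
$$|C_i-c_i|\le(1+\epsilon)\,u_iD(u_i,1/(2m))+O\Big(\frac{\log(2m)}{\log\log N}\Big).\tag{9}$$

The degree of the estimator of Section 4 would now be too large. We instead reduce the number of variables along with the list length, until both are polylogarithmic. The next lemma, which uses the merging scheme of [21], then finishes the job.

**Lemma 6** *Let $t=\lambda^{O(1)}$ variables be uniform on lists whose lengths are powers of two and at most $\lambda^{O(1)}$. Let $e_{ij}$, for $i\in[2m]$ and $j\in[t]$, be tables of positive short numbers. In $O(\log\lambda)$ time we can find $y$ such that, for every $i$,*
$$\prod_je_{ij}(y_j)\le(1+\eta)\,2m\prod_jEe_{ij}.$$

PROOF. Normalize so that $Ee_{ij}=1$, and put $\gamma=\eta/(100t)$. Place the variables at the leaves of a balanced binary tree. Each node gets a list of assignments to the variables below it, in which some entries may be blank. Let $F_i$ be the product of the $e_{ij}$ over these variables, with $F_i=0$ on blanks. At a node with $l$ leaves we ensure that:

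- every $F_i$ has mean at most $(1+3\gamma)^{l-1}\le2$;
- the fraction of blanks is at most $5\gamma(l-1)$.

A leaf uses its given list. At an internal node, form all pairs of entries of the children, where a pair is blank if either member is. The two bounds then hold with $l-2$ in place of $l-1$. Make blank every entry at which some $F_i$ exceeds $2m/\gamma$. By Markov's inequality, this adds at most $2\gamma$ to the fraction of blanks. Each $F_i$ now has variance at most $4m/\gamma$.

Draw $J$ pairwise independent entries, where $J\in[N^3,2N^3]$ is a power of two. By Chebyshev's inequality, the probability that any of the $2m+1$ means grows by more than $\gamma$ is $O(m^2/(\gamma^3J))<1$. Try all samples of the family, estimating the means by Lemma 2. In $O(1)$ time we find one that exceeds each current bound by at most $3\gamma$. This restores the two properties.

At the root, some non-blank entry has
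$$\sum_iF_i\le2m(1+3\gamma)^t/(1-5\gamma t)\le(1+\eta)2m.$$
Choose a non-blank entry that minimizes $\max_iF_i$. □

*The stages.* A *system of scale $Q$* has at most $Q^{16}$ independent variables, each uniform on $[Q]$, and non-negative tables $g_{ij}$. The input is such a system. Fix a row, drop its index, and put
$$\sigma=\sqrt u,\qquad M=\sum_jEg_j,\qquad V=\sum_j\mathrm{Var}\,g_j,\qquad\ell_j=\max|g_j-Eg_j|.$$
We call $\ell_j$ the *amplitude* of $g_j$. After $s$ stages, every row will satisfy
$$|M-c|\le10s\eta\sigma,\qquad V\le(1+10s\eta)\sigma^2,\qquad\max_j\ell_j\le L_s:=1+10s\eta\sigma.\tag{10}$$
This holds for $s=0$. As $s=O(\log\lambda)$, it implies $M\le2u$, $V\le2\sigma^2$ and $\ell_j\le2\sigma$.

In a stage, the seed gives each variable $j$ a bucket $h(j)\in[Q^8]$ and samples $y_{jq}\in[Q]$ for $q\in[\sqrt Q]$. The buckets become the new variables. Giving bucket $\beta$ the value $q$ means setting $y_j=y_{jq}$ for all $j$ in that bucket. So the new tables are
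$$g'_\beta(q)=\sum_{j:\,h(j)=\beta}g_j(y_{jq}),$$
and they form a system of scale $\sqrt Q$.

**Lemma 7** *Assume (10) and $Q_0\le Q\le N^2$, and let $\kappa=\lfloor\log(8m)/\log Q\rfloor$. Some seed has the following properties in every row:*

*(i) $|M'-M|\le\eta\sigma$;*

*(ii) $V'\le V+\eta\sigma^2$;*

*(iii) the amplitudes $\ell'_\beta$ that exceed $L_s+2\eta\sigma$ add up to at most $2\kappa(L_s+\eta\sigma)$.*

PROOF. Fix a row. Call $j$ *large* if $\ell_j>\sigma/Q$, and *small* otherwise. Since $\ell_j^2\le Q\,\mathrm{Var}\,g_j$, at most $2Q^3$ variables are large. Put $\xi_{jq}=(g_j(y_{jq})-Eg_j)/\sigma$, so that $|\xi_{jq}|\le2$ and $\sum_jE\xi_{jq}^2\le2$. Let
$$T_q=\sum_\beta\Big(\sum_{h(j)=\beta}\xi_{jq}\Big)^2=\sum_{j,j'}\mathbf 1[h(j)=h(j')]\,\xi_{jq}\xi_{j'q}.$$
We apply Lemma 4 to the quantities
$$P_0=Q^{-1/2}\sum_{j,q}\xi_{jq},\qquad P_\beta=Q^{-1/2}\sum_{j,q}\mathbf 1[h(j)=\beta]\,\xi_{jq},$$
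$$P_{\beta q}=\sum_{j\text{ small}}\mathbf 1[h(j)=\beta]\,\xi_{jq},\qquad P_*=Q^{-1/2}\sum_q(T_q-V/\sigma^2).$$
Each is a sum of $Q^{O(1)}$ bounded functions of at most $18\log Q$ bits. Their moments under independent bits are bounded as follows.

- Given $h$, inequality (3) bounds the $r$-norms of $P_0$ and $P_\beta$ by $O(rQ^{-1/4})$.
- The terms of $P_{\beta q}$ are independent, centered and bounded by $1/Q$, with total variance at most $2Q^{-8}$. So $\|P_{\beta q}\|_r=O(r/Q)$.
- Given $h$, the $T_q$ are independent and have mean $V/\sigma^2$. Each is the squared length of $\sum_j\xi_{jq}\mathbf e_{h(j)}$, where the $\mathbf e_\beta$ are unit coordinate vectors. So (3) gives $\|T_q\|_r=O(r^2)$, and hence $\|\max_q|T_q-ET_q|\|_r=O(r^2Q^{1/4})$. A second use of (3) gives $\|P_*\|_r=O(r^3Q^{-1/4})$.

Over all rows there are $O(N^{18})$ such quantities. So for a $1-o(1)$ fraction of the seeds, all of them are at most $\eta$ in absolute value. Since $M'-M=\sigma P_0$ and $V'\le V+\sigma^2P_*$, these seeds satisfy (i) and (ii). Furthermore,
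$$g'_\beta(q)-Eg'_\beta=\sigma\Big(\sum_{j\text{ large},\ h(j)=\beta}\xi_{jq}+P_{\beta q}-P_\beta\Big),$$
so a bucket with $t$ large variables has amplitude at most $tL_s+2\eta\sigma$.

Call a large variable *late* if its bucket contains a large variable of smaller index. If $\kappa+1$ variables are late, there is a forest with $\kappa+1$ edges on the large variables in which every edge lies inside a bucket. There are at most $(4Q^6)^{\kappa+1}$ forests of this size. For each, the event has probability $Q^{-8(\kappa+1)}$ under independent bits and depends on $O(\lambda)$ bits. By (2), the total probability under $\mathcal S$ is at most $2Q^{-(\kappa+1)}\le1/(4m)$.

Thus at least $3/4$ of the seeds leave at most $\kappa$ late variables in every row. For such a seed, at most $\kappa$ buckets per row contain two or more large variables, and together they contain at most $2\kappa$. With the amplitude bound above, this gives (iii). □

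*Finding the seed.* Put $\rho=\eta/(\lambda U)^3$, and evaluate every sum by Lemma 2 within a factor $1\pm\rho$. For each seed, compute the tables $g'$ and adopt the computed values as the candidate tables. Then compute the mean of each table, its amplitude and variance about that computed mean, and the totals. Do the same for the old tables. Accept the seed if the results satisfy (i)–(iii) with $2\eta$ in place of $\eta$.

The computed means are off by at most $\rho M'$ in total, and so are the amplitudes. The computed $M'$ is off by $O(\rho M')$, and the computed $V'$ by $O(\rho V'+\rho^2M'^2)$. These errors are $o(\eta)$ whenever $M',V'=O(U)$, which holds for every accepted seed.

For the seed of Lemma 7, all table entries are $O(\lambda U)$. Rounding them changes $M'$ by $O(\rho U)$, each amplitude by $O(\rho\lambda U)$, and $\sqrt{V'}$ by at most $\rho\sqrt{V'+M'^2}=O(\rho U)$. So $M'$, $V'$ and each amplitude change by $o(\eta)$. At most $2\kappa$ amplitudes enter the sum in (iii). Hence this seed is accepted.

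Take the first accepted seed. In each row, replace every table whose computed amplitude exceeds $L_s+4\eta\sigma$ by the constant table equal to its computed mean. This changes $M'$ by $o(\eta)$ and does not increase $V'$. So (10) holds for $s+1$. Under any assignment, the replacement changes the value of the row by at most $3\kappa L_{s+1}$.

All sums in the stage have $Q^{O(1)}$ terms. The stage therefore takes time $O(1+\min\{\log Q,\log U\}/\log\lambda)$. Since $\log Q$ halves each time, the total is
$$O\big(\log\lambda+\min\{\log U,\ \lambda/\log\lambda\}\big).$$

*The last step.* When $Q<Q_0$, the number of variables and the list lengths are $\lambda^{O(1)}$. For each row let $\delta=D(u,1/(2m))$ and $\theta=\ln(1+\delta)$. Then $\ln(2m)/u=(1+\delta)\theta-\delta$, and this quantity lies between $\theta^2/2$ and $\delta^2/2$. Therefore
$$u(e^\theta-1-\theta)+\ln(2m)=\theta u\delta,\qquad\theta\sigma=O(\sqrt\lambda),\qquad\sigma\le u\delta.\tag{11}$$

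The function $\phi(x)=(e^x-1-x)/x^2=\int_0^1(1-t)e^{tx}dt$ is increasing, and $\phi(x+z)\le e^z\phi(x)$ for $z\ge0$. By (10) and (11), $\theta L_s\le\theta+O(\eta\lambda)$. So for either sign,
$$\sum_j\ln Ee^{\pm\theta(g_j-Eg_j)}\le\theta^2V\phi(\theta L_s)\le(1+O(\eta\lambda))\,u(e^\theta-1-\theta).$$
Apply Lemma 6 to the $2m$ families $e^{\pm\theta(g_j-Eg_j)}$. By (11), the value $X$ of the row under the resulting assignment satisfies
$$|X-M|\le(1+O(\eta\lambda))\,u\delta.$$

Here $\theta$ is found within a factor $1\pm\eta$ by searching a geometric grid. The exponentials have arguments $O(\lambda)$ and are computed within a factor $1\pm\eta/Q^{16}$. Both errors are absorbed by the factor $1+O(\eta\lambda)$.

Now trace the assignment back through the stages. Let $X_s$ be the value of the row in the system after $s$ stages, so that $X_0=C_i$, and let $\kappa_s$ be the value of $\kappa$ in stage $s+1$. Then
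$$|X_{s+1}-X_s|\le\rho X_s+3\kappa_sL_{s+1},\qquad\sum_s\kappa_s\le\frac{2\log(8m)}{\log Q_0}.$$
Backward induction gives $X_s=O(\lambda U)$, so the terms $\rho X_s$ add up to $o(\eta)$. The other terms add up to $O(\log(2m)/\log\lambda)+O(\eta\lambda\sigma)$. Finally, $|M-c|=O(\eta\lambda\sigma)$ by (10). Since $\sigma\le u\delta$ and $\eta\lambda=o(\epsilon)$, we obtain (9).

**Theorem 2** *For $\epsilon=(\log N)^{-a}$ with any fixed $a\ge1$, the two-sided rounding problem can be solved in time*
$$O\big(\log\log N+\min\{\log U,\ \log N/\log\log N\}\big).$$

**Corollary 3** *Given an MIP with at most $N$ rows and columns, a number $W\ge\log N$ and a fractional solution of value at most $W$, an integral solution of value at most*
$$W+(1+o(1))\,W\,D(W,1/(2m))$$
*can be found in time $O(\min\{\log W,\ \log N/\log\log N\})$. The $o(1)$ is as $N\to\infty$.*

PROOF. We may assume $W\le N$, since otherwise every solution will do. Use Lemma 5 with $\rho=\eta/W$, and Theorem 2 with $u_i=U=W+\eta$. The function $D$ is decreasing in its first argument. Also,
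$$W\,D(W,1/(2m))\ge\sqrt{2W\ln(2m)}=\Omega(\log(2m)),$$
so the last term of (9) is of lower order. □

**Remark.** Each of our algorithms consists of $O(\log\lambda)$ constant-time steps and $O(\log\lambda)$ rounds of summation. On an EREW PRAM with polynomially many processors, a CRCW step or an exact summation takes $O(\lambda)$ time. So the algorithms run there in $O(\log N\log\log N)$ time.

We close this section by showing that the time must grow with the means. We use two known results.

- Consider a circuit of size $Z$ with $d$ alternating layers of unbounded fan-in AND and OR gates over literals. Leave each input free with probability $p=10^{-d}t^{1-d}$, and fix the others uniformly at random. Then the restricted function has real degree more than $t$ with probability at most $Z2^{-t}$. This consequence of Håstad's switching lemma is due to Linial, Mansour & Nisan [19].
- Suppose a univariate polynomial is at most $\Delta$ in absolute value on $\{0,\ldots,k\}$, and its derivative is at least $1$ in absolute value somewhere on $[0,k]$. Then its degree is at least $\sqrt{k/(1+2\Delta)}$ (see Nisan & Szegedy [23]).

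**Theorem 3** *Suppose that a circuit as above, of size $Z\ge n\ge2$ and depth $d$, maps each $z\in\{0,1\}^n$ to signs $\chi(z)\in\{-1,1\}^n$ with $|\sum_jz_j\chi_j(z)|\le\Delta$. Then*
$$\Delta+1\ge n/(O(\log Z))^{d+1}.$$

PROOF. Take $t=\lceil\log(4nZ)\rceil$. With probability at least $3/4$, all $n$ restricted outputs have degree at most $t$. With probability at least $1/2$, the number $n'$ of free inputs is at least $\lfloor pn\rfloor$. Fix a restriction with both properties.

The restricted function $F(z)=\sum_jz_j\chi_j(z)$ has degree at most $t+1$, and $|F|\le\Delta$. Since $F(z)\equiv\sum_jz_j\pmod2$, flipping any free input changes $F$ by at least $1$.

Start from the point where all free inputs are zero. There are $k\ge n'/2$ free inputs whose single flips change $F$ in the same direction. Keep the other free inputs at zero, and average $F$ over the settings of these $k$ inputs with Hamming weight $w$. The result is a polynomial $\bar F(w)$ of degree at most $t+1$, bounded by $\Delta$ on $\{0,\ldots,k\}$.

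If $k\ge1$, then $|\bar F(1)-\bar F(0)|\ge1$, so the second result applies. In all cases we get $n'\le2(t+1)^2(1+2\Delta)$. Hence $\Delta+1\ge pn/(4(t+1)^2)$. □

**Corollary 4** *Let $W\le N/4$ be a positive integer. Finding an integral solution of value at most $W+W^{0.9}$, for MIPs with $m=2$, at most $N$ columns and fractional optimum $W$, requires time $\Omega(\log W/\log\log N)$. This holds even if $W$ and an optimal fractional solution are given.*

PROOF. Let $n=2W$ and $z\in\{0,1\}^n$. Give each $j$ the two options $\chi_j=\pm1$. Option $\chi_j$ contributes $(1+z_j\chi_j)/2$ to the first row and $(1-z_j\chi_j)/2$ to the second. The two rows always add up to $n$, so the all-halves solution is optimal and has value $W$. An integral solution has value $W+|\sum_jz_j\chi_j|/2$.

A time-$T$ algorithm in our model is simulated by circuits of size $N^{O(1)}$ and depth $O(T)$, as in Stockmeyer & Vishkin [29], with word operations done by table lookup. Apply Theorem 3 with $\Delta=2W^{0.9}$. □

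## 6 Conclusions and Open Problems

With polynomially many CRCW processors, rounding of Chernoff quality takes $O(\log\log N)$ time for polylogarithmic means, and $\Theta(\log N/\log\log N)$ time in the worst case.

We have no superconstant lower bound for logarithmic means. Can the estimator problem be solved in constant time, or in logarithmic space? Our method uses a fresh seed of $O(\log N)$ bits in each stage, and we do not see how to share these seeds. For intermediate $W$, Corollaries 3 and 4 differ by a factor of up to $O(\log\log N)$.

The number of processors we use is a large polynomial. It would be interesting to combine sublogarithmic time with the nearly linear work of [8]. Finally, column-sparse MIPs admit better guarantees than (1) (Harris & Srinivasan [15]), and we do not know whether these can be reached in sublogarithmic time.
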